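# Linearizing Gradient-Stable Recurrent Networks at Every Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network meant for long sequences should have gradients that neither vanish nor explode, and it should be expressive. We determine how much expressive power the first requirement leaves. Consider any nonlinear recurrent unit with $n$ hidden coordinates, bounded states, and gradient norms that change by at most a constant factor over $T$ steps. We prove that it can be simulated to accuracy $\epsilon$, on every input sequence, by a *linear* recurrence with input-dependent *orthogonal* transitions and a linear readout. The width is $C\epsilon^{-O(n)}$, with $C$ independent of $T$. The unit may depend on time and on $T$, its steps may be large, and it need not be smooth. The exponent is optimal up to a constant factor, and the conclusion fails if gradients are allowed to vanish. As a consequence, Fourier Recurrent Units of size independent of $T$ approximate every time-invariant unit that is stable at all states and in which each input has influence $O(1/T)$.

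## 1 Introduction

Back-propagation through $T$ recurrent steps multiplies $T$ Jacobians, and the product tends to vanish or explode [BSF94]. Many architectures are designed to prevent this, including unitary networks [ASB16] and networks of oscillators [RM21]. The Fourier Recurrent Unit (FRU) of Zhang, Lin, Song and Dhillon [ZLSD18] accumulates hidden features against cosines, with step size $1/T$. Its authors proved, in the linear case, upper and lower gradient bounds that do not depend on $T$. They argued for its expressive power by showing that a few sinusoids approximate polynomials.

This leaves open how the two properties interact. What can a network with such gradient bounds compute? Could another architecture, with the same bounds, do much more than one built from rotations?

Size is the essential point. For fixed $T$, a wide linear recurrence can store the whole input. We therefore ask for simulations whose size, like the gradient bounds, is independent of $T$. Our contributions are as follows.

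- We prove that every gradient-stable unit with bounded states is approximated by an orthogonal linear recurrence of width independent of $T$ (Theorem 3.2). Orthogonal recurrences are themselves stable, so this characterizes the class up to approximation. In particular, every such unit can be approximately evaluated by one parallel prefix scan.
- We prove a converse to the gradient theorem of [ZLSD18]. The original FRU is universal, at size independent of $T$, among time-invariant stable units with weak inputs (Theorem 3.3).
- We show that width of order $\epsilon^{-n}$ is necessary. We also give a single neuron, with vanishing but non-exploding gradients, that no bounded time-invariant linear recurrence of fixed width can track (Proposition 3.4).

Composition with a nonlinear map is a linear operator on functions, so linearization in infinite dimensions is immediate. Truncating to finite dimension makes an error at every step, and the usual estimates add these $T$ errors. We construct a basis adapted to the unit for which the *total* error of all the truncations is bounded as if there had been only one.

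Section 2 reviews earlier work and Section 3 states the results. Section 4 proves the inequality for repeated projections, and Section 5 builds the basis. Sections 6 and 7 prove the two theorems, and Section 8 concludes. The appendices prove two estimates and the lower bounds.

## 2 Related Work

Approximation uniformly in time is well understood for systems that forget. Fading-memory filters are approximated by linear systems with nonlinear readouts [BC85] and by state-affine systems [GO18]. Contractive networks are close to feed-forward ones [MH19], and contractive ReLU networks can be rewritten with unitary weights while keeping the nonlinearity [ESRF19]. These results rely on forgetting or contraction, which a lower gradient bound excludes.

Without forgetting, universality is known on a fixed horizon. This covers bilinear systems [Sus76, RW25], selective state-space models [COW+24], oscillator networks [LRM23], and linear recurrences followed by a feed-forward network [ODG+24]. The continuous-time results apply to discretizations whose steps are close to the identity. For general discrete updates, the resulting sizes depend on $T$. Convergence results for projected composition (Koopman) operators likewise fix the horizon [KM18]. Exact finite-dimensional linear realizations exist only under special conditions [SHCZ26, Son26].

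The closest classical result is the Peter–Weyl theorem [PW27]. If all updates belong to one fixed compact group of transformations, it gives a qualitative form of Theorem 3.2. Here compositions are controlled only up to length $T$, and the updates may change with $t$ and $T$, as they do in the FRU. There need be no compact group and no invariant measure. To our knowledge, no horizon-independent linearization was known under gradient bounds alone.

Several ingredients have precedents. We use eigenfunctions of a smoothing kernel, as in [PW27] and in diffusion maps [CL06]. Commuting a smoothing operator with transport follows [DL89], and paying for errors with square-summable dissipation is in the spirit of [Kat66]. We also use averaging over a spectral threshold [Con76] and a finite unitary dilation [Ege54].

**Notation.** Write $\mathbb B$ for the open unit ball of $\mathbb R^n$, $\mathrm{Leb}$ for Lebesgue measure, $F_*\lambda$ for a push-forward, and $\|\lambda\|$ for the total mass of a measure. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. Put $\|f\|_{H^1}^2=\int(f^2+|\nabla f|^2)\,d\mathrm{Leb}$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the parameters $n,\kappa,R$ defined below, and never on $T$.

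## 3 Gradient-Stable Recurrent Units

Let $X$ be any nonempty input set. A *recurrent unit* of width $n$ and horizon $T$ is a family of maps $F_{t,x}:\mathbb R^n\to\mathbb R^n$, with
$$h^{(0)}=0,\qquad h^{(t)}=F_{t,x_t}(h^{(t-1)}),\qquad 1\le t\le T.$$
For a word $w=(x_1,\dots,x_t)$ of length $|w|=t$, put $F_w=F_{t,x_t}\circ\dots\circ F_{1,x_1}$. The unit is *time-invariant* if $F_{t,x}=F_x$ for all $t$.

**Definition 3.1.** Let $\kappa\ge2$ and $R\ge1$. A unit is *$(\kappa,R)$-stable* if its updates are homeomorphisms and every word of length at most $T$ satisfies
$$|F_w(0)|\le R,\qquad \kappa^{-1}|p-q|\le|F_w(p)-F_w(q)|\le\kappa|p-q|\quad(p,q\in\mathbb B).$$
It is *globally stable* if the last inequalities hold for all $p,q\in\mathbb R^n$.

**Connection with gradients.** Suppose the updates are $C^1$ and
$$\kappa^{-1}\Big|\frac{\partial \mathcal L}{\partial h^{(t)}}\Big|\le\Big|\frac{\partial \mathcal L}{\partial h^{(0)}}\Big|\le\kappa\Big|\frac{\partial \mathcal L}{\partial h^{(t)}}\Big|$$
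for all $t\le T$, inputs, initial states and losses $\mathcal L(h^{(t)})$. Then the singular values of $DF_w$ lie in $[\kappa^{-1},\kappa]$. By Hadamard's global inverse theorem, $F_w$ is a $\kappa$-bi-Lipschitz diffeomorphism. Thus these gradient bounds and bounded states imply global stability.

**Orthogonal recurrences.** An *orthogonal recurrence* of width $m$ is
$$z^{(t)}=U_{t,x_t}z^{(t-1)},\qquad U_{t,x}\in \mathrm O(m).$$
Call $\ell:\mathbb R^n\to\mathbb R$ a *readout* if it is $1$-Lipschitz and $|\ell(0)|\le1$. The coordinates of the state are examples.

**Theorem 3.2.** *There are an absolute constant $c$ and constants $C=C(n,\kappa,R)$ with the following property. For every $T$, every $(\kappa,R)$-stable unit and every $\epsilon\in(0,\frac12]$, there is an orthogonal recurrence with $|z^{(0)}|=1$ and width*
$$m\le C\epsilon^{-cn}$$
*such that, for each readout $\ell$, there are vectors $y_t$ with $|y_t|\le C\epsilon^{-n}$ and*
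$$\big|\langle y_t,z^{(t)}\rangle-\ell(h^{(t)})\big|\le\epsilon\qquad\text{for all inputs and all }t\le T.$$
*If the unit is time-invariant and globally stable, then $U_{t,x}$ and $y_t$ can be chosen independent of $t$.*

All $T$ outputs can therefore be approximated with $O(T)$ products of $m\times m$ matrices, in $O(\log T)$ parallel rounds. In the time-invariant case, the response to a constant input is within $\epsilon$ of a sum of $m$ sinusoids over the whole horizon.

**Fourier Recurrent Units.** We use the FRU of [ZLSD18] with each frequency applied to the whole feature vector. Its state is $u=(u_1,\dots,u_K)$, with $u^{(0)}=0$ and
$$u_k^{(t)}=u_k^{(t-1)}+\frac1T\cos(\xi_kt+\gamma_k)\,\mathrm{ReLU}\big(W_2\,\mathrm{ReLU}(W_1u^{(t-1)}+b_1)+Ux_t+b_2\big).\tag{1}$$
Its output is $Yu^{(T)}$. Each input moves the state by $O(1/T)$. Accordingly, call a time-invariant unit on $X=[-1,1]^d$ *$\Gamma$-weakly driven* if
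$$|F_x(p)-F_{x'}(p)|\le\Gamma|x-x'|/T\qquad\text{for all }p,x,x'.$$
The map $F_0$ may still be nonlinear and far from the identity.

**Theorem 3.3.** *For every $\epsilon>0$ there is $C=C(n,d,\kappa,R,\Gamma,\epsilon)$ such that the following holds for all $T$. Given a time-invariant, globally $(\kappa,R)$-stable, $\Gamma$-weakly driven unit and a readout $\ell$, there is an FRU with*
$$|Yu^{(T)}-\ell(h^{(T)})|\le\epsilon\qquad\text{for all inputs}.$$
*Its number of frequencies, its dimensions, and the entries of its weights and biases are bounded by $C$.*

Conversely, every FRU of bounded size and weights belongs to this class once $T$ is large. Its states are bounded by Grönwall's inequality, so its features can be clipped without changing its trajectories. Append one rotating planar vector for each frequency, and replace the cosine by that vector's first coordinate, clipped to $[-1,1]$. The update is now a fixed isometry plus $1/T$ times a map whose Lipschitz constant in state and input is bounded independently of $T$. Such a unit is globally stable and weakly driven.

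**Limits of the theorem.** Let $\mathrm{cl}:\mathbb R\to\mathbb R$ be the continuous function that is the identity on $[0,1]$ and has slope $\frac12$ elsewhere.

**Proposition 3.4.**

*(a) For $F_x(p)=p+x/T$ and $X=[-1,1]^n$, any recurrence as in Theorem 3.2 has width at least $(4\epsilon)^{-n}$.*

*(b) The unit $F_x(p)=\mathrm{cl}(p+x)$, $x\in[-1,1]$, satisfies Definition 3.1 except for the lower Lipschitz bound. Fix $m$ and $C$. For large $T$, there are no $M_x\in\mathbb R^{m\times m}$ and $y,z\in\mathbb R^m$ such that $y$, $z$ and all products of at most $T$ of the matrices have norm at most $C$, and*
$$|\langle y,M_{x_t}\cdots M_{x_1}z\rangle-h^{(t)}|\le\tfrac14\qquad\text{for all inputs and all }t\le T.$$

The proof is in Appendix B.

## 4 Repeated Projections

The next lemma is the source of the independence from $T$. Think of $\langle f,L_tf\rangle$ as the roughness of $f$. The hypothesis says that a step cannot increase roughness, and can decrease it only by also losing norm.

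**Lemma 4.1.** *Let $H_0,\dots,H_T$ be real Hilbert spaces, $V_t:H_t\to H_{t-1}$ contractions, and $L_t$ self-adjoint operators on $H_t$ with $0\le L_t\le I$. Suppose that*
$$0\le L_t-V_t^*L_{t-1}V_t\le2(I-V_t^*V_t).\tag{2}$$
*Let $\Pi_t$ be an orthogonal projection whose range contains the range of $I-L_t$. Then, for every $f\in H_T$,*
$$\|\Pi_0V_1\Pi_1\cdots V_T\Pi_Tf-V_1\cdots V_Tf\|\le7\langle f,L_Tf\rangle^{1/2}.$$

*Proof.* Put $f_T=f$, $f_{t-1}=V_tf_t$ and $g_t=L_tf_t$. Let
$$E_t=L_t-V_t^*L_{t-1}V_t,\qquad e_t=\langle f_t,E_tf_t\rangle^{1/2},\qquad \mathcal E=\langle f,L_Tf\rangle.$$
Telescoping gives $\langle f_0,L_0f_0\rangle+\sum_te_t^2=\mathcal E$. Since $L_t^2\le L_t$, we get
$$\|g_0\|^2+\sum_te_t^2\le\mathcal E,\qquad\|g_T\|^2\le\mathcal E.$$
For $v\in H_{t-1}$, define the seminorm $[v]_t=\langle v,(I-V_tV_t^*)v\rangle^{1/2}$. Cauchy–Schwarz, (2) and the inequality $V_t(I-V_t^*V_t)V_t^*\le I-V_tV_t^*$ give
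$$|\langle V_t^*v,E_tf_t\rangle|\le\sqrt2\,[v]_t\,e_t.\tag{3}$$
We have $g_t=V_t^*g_{t-1}+E_tf_t$ and $0\le E_t\le I$. Hence
$$\|g_t\|^2\le\|g_{t-1}\|^2-[g_{t-1}]_t^2+2\sqrt2\,[g_{t-1}]_te_t+e_t^2\le\|g_{t-1}\|^2-\tfrac12[g_{t-1}]_t^2+5e_t^2.$$
Summing shows that $\sum_t[g_{t-1}]_t^2\le10\mathcal E$.

Take a unit vector $u\in H_0$, and put $z_0=\Pi_0u$ and $z_t=\Pi_tV_t^*z_{t-1}$. Then $\|z_t\|^2\le\|z_{t-1}\|^2-[z_{t-1}]_t^2$, so $\sum_t[z_{t-1}]_t^2\le1$.

Set $s_t=\langle z_t,f_t-g_t\rangle$. The vector $f_t-g_t$ lies in the range of $\Pi_t$, so
$$s_t-s_{t-1}=\langle z_{t-1},g_{t-1}-V_tg_t\rangle=\langle z_{t-1},(I-V_tV_t^*)g_{t-1}-V_tE_tf_t\rangle.$$
By (3), its absolute value is at most $[z_{t-1}]_t\big([g_{t-1}]_t+\sqrt2e_t\big)$. Therefore $|s_T-s_0|\le(\sqrt{10}+\sqrt2)\sqrt{\mathcal E}$.

Finally, $s_T$ is within $\sqrt{\mathcal E}$ of $\langle z_T,f\rangle=\langle u,\Pi_0V_1\cdots V_T\Pi_Tf\rangle$, and $s_0$ is within $\sqrt{\mathcal E}$ of $\langle u,f_0\rangle$. Since $\sqrt{10}+\sqrt2+2<7$, the lemma follows. ∎

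## 5 A Fourier Basis Adapted to the Unit

We now build spaces and operators that satisfy (2) for every input, with $I-L_t$ of bounded rank. Join nearby initial states by an edge, transport this graph along every input word, and superpose the results. The graph can only grow under an update, and stability bounds its total weight. Its total change is therefore bounded. Its leading eigenfunctions will give the basis.

Fix $r\in(0,\frac14]$. The symbol $\mathsf P$ denotes a quantity $\lesssim r^{-cn}$ for an absolute constant $c$, and its value may change between occurrences. We treat two cases together.

- *General case.* Put $\theta=1$, and let $\mathcal W_t$ be the set of words of length $t$.
- *Invariant case* (a time-invariant, globally stable unit). Put $\theta=\kappa^{-(2n+3)/T}$, and let $\mathcal W_t$ be the set of all finite words, including the empty one. All objects in this section are then independent of $t$.

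In both cases $\theta^T\gtrsim1$ and $T(1-\theta)\lesssim1$.

### 5.1 A growing graph

Let $k(p,q)=\max\{0,\min\{1-|p-q|/r,\ 1-|p|,\ 1-|q|\}\}$. Define
$$\lambda_t=\sup_{w\in\mathcal W_t}\theta^{|w|}(F_w)_*(\mathrm{Leb}|_{\mathbb B}),\qquad a_t(p,q)=r^{-n}\sup_{w\in\mathcal W_t}\theta^{|w|}k(F_w^{-1}p,F_w^{-1}q).$$
The first supremum is the least upper bound among Borel measures. The second is pointwise, so $a_t$ is symmetric and lower semicontinuous. Homeomorphisms preserve both kinds of supremum. Appending $x$ to each word therefore gives
$$\theta\,(F_{t,x})_*\lambda_{t-1}\le\lambda_t,\qquad\theta\,a_{t-1}(p,q)\le a_t(F_{t,x}p,F_{t,x}q).\tag{4}$$

**Claim 5.1.** *We have $\lambda_t\lesssim\mathrm{Leb}$, $\ 1\lesssim\|\lambda_t\|\lesssim1$, and*
$$a_t(p,q)\lesssim b(p-q),\qquad\text{where }b(v)=r^{-n}(1+|v|/r)^{-n-3}.$$
*In the invariant case, $a_t$ is $\mathsf P$-Lipschitz.*

*Proof.* Group the words by $(j-1)T\le|w|\le jT$, for $j\ge1$. The general case needs only $j=1$. Splitting $w$ into $j$ blocks shows that $F_w$ is $\kappa^j$-bi-Lipschitz on $\mathbb B$ and that $F_w(\mathbb B)\subset2R\kappa^j\mathbb B$. Also $\theta^{|w|}\lesssim\kappa^{-(2n+3)j}$.

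Thus every measure in group $j$ is at most a constant times $\kappa^{-(n+3)j}\,\mathrm{Leb}|_{2R\kappa^j\mathbb B}$. Summing over $j$ gives the upper bounds on $\lambda_t$. Any one word of length $t$ gives the lower bound.

A word in group $j$ contributes to $a_t(p,q)$ only if $|p-q|\le\kappa^jr$, which gives the kernel bound. In the invariant case $F_w^{-1}$ is globally $\kappa^j$-Lipschitz, so each term $r^{-n}\theta^{|w|}k(F_w^{-1}p,F_w^{-1}q)$ has Lipschitz constant $\lesssim r^{-n-1}$. ∎

Define the self-adjoint operator $A_tf(p)=\int a_t(p,q)f(q)\,d\lambda_t(q)$ on $L^2(\lambda_t)$. By Claim 5.1 and Schur's test, it has norm $\lesssim1$ on both $L^2$ and $L^\infty$, and
$$\|A_tf\|_\infty\lesssim r^{-n}\|f\|_{\lambda_t},\qquad\|A_t\|_{\rm HS}\lesssim r^{-n}.\tag{5}$$
Put
$$\sigma_t=(1+A_t1)\lambda_t,\qquad\delta_t=\|\sigma_t\|-\theta^4\|\sigma_{t-1}\|.$$
The numbers $\delta_t$ do not depend on the input, and telescoping gives $\sum_{t\le T}\delta_t\lesssim1$.

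**One step.** When $t$ and $x$ are fixed, we drop the subscript $t$. A superscript minus denotes the object at time $t-1$, transported by $F=F_{t,x}$. For example, $\lambda^-=F_*\lambda_{t-1}$ and $a^-(p,q)=a_{t-1}(F^{-1}p,F^{-1}q)$. The operator $A^-$ on $L^2(\lambda^-)$ has the same eigenvalues as $A_{t-1}$. Then (4) reads $\theta\lambda^-\le\lambda$ and $\theta a^-\le a$.

Let $J:L^2(\lambda)\to L^2(\lambda^-)$ be the map $f\mapsto f$, so that $\|J\|\lesssim1$. Define
$$\Delta=A^-J-JA,\qquad\omega=\sigma-\theta^4\sigma^-.$$

**Claim 5.2.** *The measure $\omega$ is nonnegative and has mass $\delta\gtrsim1-\theta$. The variation of $\lambda-\lambda^-$ is $\lesssim\omega$, and*
$$|\langle u,\Delta f\rangle_{\lambda^-}|\lesssim\min\Big\{\|u\|_\infty\int|f|\,d\omega,\ \ \|f\|_\infty\int|u|\,d\omega\Big\}.\tag{6}$$

*Proof.* The symmetric measure $\pi=a\,\lambda\otimes\lambda-\theta^3a^-\lambda^-\otimes\lambda^-$ is nonnegative. Its marginal plus $\lambda-\theta^3\lambda^-$ equals $\sigma-\theta^3\sigma^-$. Hence $\omega$ dominates each of three measures: the marginal of $\pi$, the measure $\lambda-\theta\lambda^-$, and $(1-\theta)\sigma$. This proves all the assertions except (6).

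The pairing in (6) integrates $u(p)f(q)$ against $a^-\lambda^-\otimes\lambda^--a\,\lambda^-\otimes\lambda$. Multiplied by $\theta$, this signed measure is
$$(\theta-\theta^3)\,a^-\lambda^-\otimes\lambda^--\big(\theta a\,\lambda^-\otimes\lambda-\theta^3a^-\lambda^-\otimes\lambda^-\big).$$
The first term is $\lesssim(1-\theta)a\,\lambda\otimes\lambda$, and the bracket lies between $0$ and $\pi$. Both marginals of the variation are therefore $\lesssim\omega$. ∎

### 5.2 Truncation to finite rank

For $\eta\in(0,1)$, split $s^4=g(s)+\chi(s)$, where
$$g(s)=s^2\min\{s^2,\eta^2\},\qquad\chi(s)=s^2\max\{s^2-\eta^2,0\}.$$
The operator $\chi(A_t)$ has finite rank. The discarded quadratic form $G_t(f)=\langle f,g(A_t)f\rangle_{\lambda_t}$ satisfies $0\le G_t(f)\lesssim\eta^2\|f\|_{\lambda_t}^2$. We need its *increments* to be small as well.

**Claim 5.3.** *For each step,*
$$|G(f)-\theta^9G^-(f)|\lesssim\eta\,r^{-2n}\int f^2\,d(\omega+\delta\lambda).$$

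The proof is in Appendix A.

Let $\nu_t$ be the symmetric measure on pairs determined by
$$\int f(p)f'(q)\,d\nu_t=\langle f,A_t^4f'\rangle_{\lambda_t}.$$
It is built from four kernels and five measures, so (4) gives $\theta^9\nu^-\le\nu$. Define
$$\tau_t=\|\sigma_t\|\,\sigma_t,\qquad\mu_t=(A_t^41)\lambda_t+r^2\tau_t,\qquad\rho_t=\frac{d\lambda_t}{d\mu_t}=\frac1{A_t^41+r^2\|\sigma_t\|(1+A_t1)}.$$
Then $1\lesssim\rho_t\lesssim r^{-2}$. The objects to which we apply Lemma 4.1 are
$$H_t=L^2(\mu_t),\qquad L_tf=f-\rho_t\,\chi(A_t)f,\qquad V_{t,x}f=\theta^{9/2}f\circ F_{t,x}.$$

**Lemma 5.4.** *Let $\eta=c_0r^{2n+2}$, where $c_0=c_0(n,\kappa,R)>0$ is sufficiently small. Then $0\le L_t\le I$, and every $V_{t,x}$ is a contraction satisfying (2). For compactly supported Lipschitz $f$,*
$$\langle f,L_tf\rangle_{\mu_t}\lesssim r^2\|f\|_{H^1}^2.\tag{7}$$

*Proof.* We have $\langle f',(I-L)f\rangle_\mu=\langle f',\chi(A)f\rangle_\lambda$. So $L$ is self-adjoint and $L\le I$. The marginal of $\nu$ is $(A^41)\lambda$, and hence
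$$\langle f,Lf\rangle_\mu=\frac12\int(f(p)-f(q))^2\,d\nu+r^2\int f^2\,d\tau+G(f)\ge0.\tag{8}$$
By Claim 5.1, $\nu$ has density $\lesssim b^{*4}(p-q)$, where $b^{*4}$ is the fourfold convolution. Also $\int|v|^2b^{*4}(v)\,dv\lesssim r^2$. Together with $\|f(\cdot+v)-f\|_{L^2}\le|v|\,\|\nabla f\|_{L^2}$, this proves (7).

Next,
$$\tau-\theta^9\tau^-\ \ge\ \|\sigma\|\sigma-(\|\sigma\|-\delta)(\sigma-\omega)\ =\ \delta\sigma+\theta^4\|\sigma^-\|\,\omega\ \gtrsim\ \delta\lambda+\omega.$$
Write $N(f)=r^2\int f^2\,d(\tau-\theta^9\tau^-)$. By Claim 5.3, our choice of $\eta$ ensures that $|G(f)-\theta^9G^-(f)|\le N(f)$.

Put $\nu'=\nu-\theta^9\nu^-\ge0$. The definition of $\mu$ and formula (8) give
$$\langle f,(I-V^*V)f\rangle=\int f(p)^2\,d\nu'+N(f),$$
$$\langle f,(L_t-V^*L_{t-1}V)f\rangle=\frac12\int(f(p)-f(q))^2\,d\nu'+N(f)+G(f)-\theta^9G^-(f).$$
The first expression is nonnegative. Since $\nu'$ is symmetric, the second lies between zero and twice the first. ∎

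Fix this $\eta$. For a threshold $\eta_*\in[\eta/2,\eta]$, let $\Phi_t$ be the span of the eigenfunctions of $A_t$ whose eigenvalues exceed $\eta_*$ in absolute value. Put $Z_t=\rho_t\Phi_t$, and let $\Pi_t$ be the orthogonal projection of $H_t$ onto $Z_t$.

The space $Z_t$ contains the range of $I-L_t$, and $\dim Z_t\le\mathsf P$ by (5). It does not depend on the input. The truncated updates
$$S_{t,x}=\Pi_{t-1}V_{t,x}|_{Z_t}:Z_t\to Z_{t-1}$$
are contractions, and their total failure to be isometries is bounded.

**Claim 5.5.** *One can choose $\eta_*$ and numbers $d_t\ge0$ with $\sum_{t\le T}d_t\le\mathsf P$ such that*
$$\|S_{t,x}z\|^2\ge(1-d_t)\|z\|^2\qquad\text{for all }x\in X,\ z\in Z_t.$$
*In the invariant case, $d_t\le\mathsf P/T$.*

This proof is also in Appendix A. We fix such an $\eta_*$.

## 6 Stable Gradients Give Orthogonal Recurrences

We first simulate averages over a cloud of initial states.

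**Lemma 6.1.** *Let $\psi\in L^2(\mathbb R^n)$ vanish outside $\frac12\mathbb B$. There are an orthogonal recurrence of width at most $\mathsf P$, with $|z^{(0)}|\lesssim\|\psi\|_{L^2}$, and linear maps $f\mapsto c_t(f)$, with $|c_t(f)|\lesssim\|f\|_{L^2}$, such that*
$$\Big|\langle c_t(f),z^{(t)}\rangle-\int(f\circ F_w)\,\psi\,d\mathrm{Leb}\Big|\lesssim r\,\|\psi\|_{L^2}\|f\|_{H^1}\tag{9}$$
*for every input word $w$ of length $t\le T$ and every compactly supported Lipschitz $f$. In the invariant case the transitions do not depend on $t$, and $c_t=\theta^{-9t/2}c_0$.*

*Proof.* We have $\lambda_0\ge\mathrm{Leb}|_{\mathbb B}$. Also $a_0(p,q)\ge r^{-n}/2$ when $p,q\in\frac12\mathbb B$ and $|p-q|\le r/2$. Applying this four times gives $A_0^41\gtrsim1$ on $\frac12\mathbb B$, so $\mu_0\gtrsim\mathrm{Leb}$ there. Hence $\psi\,\mathrm{Leb}=u\mu_0$ for some $u\in H_0$ with $\|u\|\lesssim\|\psi\|_{L^2}$.

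Apply Lemma 4.1 to the first $t$ steps. By Lemma 5.4,
$$\Big|\theta^{-9t/2}\langle\Pi_0u,S_{1,x_1}\cdots S_{t,x_t}\Pi_tf\rangle-\int(f\circ F_w)\,\psi\,d\mathrm{Leb}\Big|\lesssim r\,\|\psi\|_{L^2}\|f\|_{H^1}.\tag{10}$$

It remains to replace the contractions by orthogonal matrices. Embed all the $Z_t$ isometrically in $\mathbb R^{m_0}$, where $m_0=\max_t\dim Z_t$. Take the polar decomposition of $S_{t,x}$. Extend its positive factor by the identity on $Z_t^\perp$, and extend its partial isometry to an orthogonal matrix. By Claim 5.5, this gives
$$S_{t,x}=W_{t,x}B_{t,x}|_{Z_t},\qquad W_{t,x}\in\mathrm O(m_0),\qquad0\le B_{t,x}\le I,\qquad\|I-B_{t,x}\|\le d_t.$$

For complex $|\zeta|\le1$, form $B_{t,x}(\zeta)$ by replacing each eigenvalue $\beta<1$ by $(\beta+\zeta)/(1+\beta\zeta)$ and leaving the eigenvalue $1$ unchanged. The product
$$M(\zeta)=B_{t,x_t}(\zeta)W_{t,x_t}^\top\cdots B_{1,x_1}(\zeta)W_{1,x_1}^\top$$
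is analytic near the closed disc and unitary on the unit circle. Its mean over the circle is $M(0)$, and the inner product in (10) equals $\langle M(0)\Pi_0u,\Pi_tf\rangle$.

On the circle, $|1+\beta\zeta|\ge|1+\zeta|/2$. The derivative of each scalar factor is $(1-\beta^2)/(1+\beta\zeta)^2$. The product rule therefore gives
$$\|M'(\zeta)\|\le\frac{8D}{|1+\zeta|^2},\qquad D=\sum_{t\le T}d_t.$$
Divide the circle into $N$ equal arcs with endpoints $\zeta_1,\dots,\zeta_N$. The arcs meeting $\{|1+\zeta|<r\}$ have total length $O(r+1/N)$. On every other arc, $M$ varies by $O(D/(Nr^2))$. With $N=\lceil(1+D)r^{-3}\rceil\le\mathsf P$, we obtain
$$\Big\|M(0)-\frac1N\sum_{j=1}^NM(\zeta_j)\Big\|\lesssim r$$
for all words simultaneously.

Let $U_{t,x}=\bigoplus_jB_{t,x}(\zeta_j)W_{t,x}^\top$, viewed as an orthogonal matrix on $\mathbb R^{2m_0N}$. Let $z^{(0)}$ consist of $N$ copies of $N^{-1/2}\Pi_0u$, and let $c_t(f)$ consist of $N$ copies of $N^{-1/2}\theta^{-9t/2}\Pi_tf$. Then (10) implies (9). In the invariant case all choices can be made independently of $t$. ∎

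*Proof of Theorem 3.2.* It suffices to obtain error $O(\epsilon)$ and then rescale $\epsilon$. Apply Lemma 6.1 with $r=\epsilon^2$ and with $\psi$ the uniform probability density on $\epsilon\mathbb B$. Thus $\|\psi\|_{L^2}\lesssim\epsilon^{-n/2}$.

Let $p_j$ range over the points of $\epsilon\mathbb Z^n$ of norm at most $R+\kappa+\sqrt n$. Define
$$f_j(p)=\prod_{i=1}^n\max\{0,\,1-|(p-p_j)_i|/\epsilon\}.$$
These functions sum to $1$ on $(R+\kappa)\mathbb B$. Let $\tilde f_j$ be the radial function that equals $1$ within distance $(\sqrt n+2\kappa)\epsilon$ of $p_j$ and falls linearly to $0$ over a further distance $\epsilon$. For an input word $w$ of length $t$, put
$$\alpha_j=\int(f_j\circ F_w)\psi,\qquad\tilde\alpha_j=\int(\tilde f_j\circ F_w)\psi.$$
The set $F_w(\epsilon\mathbb B)$ lies within $\kappa\epsilon$ of $h^{(t)}$. Hence $\alpha$ is a probability vector and $|\tilde\alpha|\lesssim1$. Whenever $\alpha_j\ne0$, we have $\tilde\alpha_j=1$ and $|p_j-h^{(t)}|\lesssim\epsilon$. Consequently
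$$\sum_j\ell(p_j)\,\alpha_j\tilde\alpha_j=\ell(h^{(t)})+O(\epsilon).\tag{11}$$

The supports have bounded overlap, so $\|\sum_js_jf_j\|_{H^1}\lesssim\epsilon^{n/2-1}|s|$ for every vector $s$. The same holds for the $\tilde f_j$. By (9) and duality, the vectors $(\langle c_t(f_j),z^{(t)}\rangle)_j$ and $(\langle c_t(\tilde f_j),z^{(t)}\rangle)_j$ are within Euclidean distance $O(r/\epsilon)=O(\epsilon)$ of $\alpha$ and $\tilde\alpha$.

Since $|\ell(p_j)|\lesssim1$, Cauchy–Schwarz and (11) give
$$\langle y_t,z^{(t)}\otimes z^{(t)}\rangle=\ell(h^{(t)})+O(\epsilon),\qquad y_t=\sum_j\ell(p_j)\,c_t(f_j)\otimes c_t(\tilde f_j).\tag{12}$$
The tensor square follows the orthogonal recurrence $U_{t,x}\otimes U_{t,x}$, whose width is at most $\mathsf P$. We have $|y_t|\lesssim1$ and $|z^{(0)}|^2\lesssim\epsilon^{-n}$. Normalizing the initial state gives the stated bounds.

In the invariant case, $y_t=\theta^{-9t}y_0=\kappa^{9(2n+3)t/T}y_0$. On $[0,1]$ there is a cosine expansion
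$$\kappa^{9(2n+3)s}=\sum_{j\ge0}\beta_j\cos(\pi js),\qquad|\beta_j|\lesssim(1+j)^{-2}.$$
Truncating at $j=\lceil1/\epsilon\rceil$ makes an error $O(\epsilon)$. At $s=t/T$, the truncated sum is a fixed linear function of planar vectors of lengths $|\beta_j|^{1/2}$ that rotate by $\pi j/T$ at each step. Both this state and this linear function have norm $O(1)$. Since $|\langle y_0,z^{(t)}\otimes z^{(t)}\rangle|\lesssim1$, tensoring with these rotations removes the dependence on $t$ at a further error $O(\epsilon)$. ∎

## 7 Expressive Power of Fourier Recurrent Units

We use the theorem that ReLU networks with one hidden layer are dense in the continuous functions on any compact subset of Euclidean space [LLPS93].

*Proof of Theorem 3.3.* Here "bounded" means bounded in terms of $n,d,\kappa,R,\Gamma,\epsilon$. Work in the invariant case, with the accuracy in Section 6 chosen so that the error in (12) is at most $\epsilon/2$. Then $\mathsf P$ is bounded.

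By Claim 5.1, the kernel $a$ has bounded Lipschitz constant. So do $\rho$ and the unit vectors of $\Phi$, and therefore so do the unit vectors of $Z$. Weak driving now shows that $x\mapsto TS_x$ has bounded Lipschitz constant. Write $S_0=WB$ for the polar decomposition at input $0$. By Claim 5.5, $T\|S_0-W\|$ is bounded. Hence the contractions $M_x=S_x^\top\otimes S_x^\top$ have the form
$$M_x=\Omega+\frac1TQ(x),$$
where $\Omega=W^\top\otimes W^\top$ is orthogonal, and $Q$ has bounded dimension, norm and Lipschitz constant.

The derivation of (12) applies with (10) in place of (9). It gives bounded vectors $y,v_0$ such that
$$|\langle y,M_{x_T}\cdots M_{x_1}v_0\rangle-\ell(h^{(T)})|\le\epsilon/2.$$
Pass to the rotating frame $v_t=\Omega^{-t}M_{x_t}\cdots M_{x_1}v_0$. Then
$$v_t=v_{t-1}+\frac1T\,\Omega^{-t}Q(x_t)\Omega^{t-1}v_{t-1}=v_{t-1}+\frac1T\sum_{k=1}^K\cos(\xi_kt+\gamma_k)\,Q_k(x_t)v_{t-1}.\tag{13}$$
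To obtain the second equality, expand $\Omega$ in its complex spectral projections and take real parts. The $\xi_k$ are differences of eigenangles of $\Omega$. The number $K$ is bounded, as are the norms and Lipschitz constants of the $Q_k$.

Let $\epsilon'=\min\{1,\epsilon/(2+2|y|)\}$. On $\{|v|\le|v_0|+1\}\times X$, the functions $(v,x)\mapsto Q_k(x)v$ are restrictions of members of compact families that do not depend on $T$. Approximate the members of finite nets of those families by ReLU networks, and pool their hidden neurons. This yields a layer $\mathbf h(v,x)=\mathrm{ReLU}(W'v+Ux+b_2)$ and matrices $Y_k$, of bounded sizes and entries, with
$$|Y_k\mathbf h(v,x)-Q_k(x)v|\le\epsilon'/K.$$

In (1), put $\hat v_t=v_0+\sum_kY_ku_k^{(t)}$. Choose $W_1,b_1$ so that the inner layer computes $\mathrm{ReLU}(\hat v_{t-1},-\hat v_{t-1})$, and take $W_2=(W',-W')$. The outer layer then computes $\mathbf h(\hat v_{t-1},x_t)$.

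Thus $\hat v_t$ obeys (13) with error at most $\epsilon'/T$ per step, as long as $|\hat v_{t-1}|\le|v_0|+1$. The linear map in (13) is the contraction $\Omega^{-t}M_{x_t}\Omega^{t-1}$. Induction gives $|\hat v_t-v_t|\le t\epsilon'/T$, which also keeps $\hat v_t$ in the required ball.

It follows that $\langle y,\Omega^t\hat v_t\rangle$ at $t=T$ is within $\epsilon$ of $\ell(h^{(T)})$. This is an affine function of $u^{(T)}$ with bounded coefficients. To supply its constant term, add a feature equal to $1$ and a cosine of frequency and phase zero. The corresponding coordinate of $u^{(T)}$ equals $1$. ∎

## 8 Conclusion

Two-sided gradient bounds determine the expressive power of a recurrent unit with bounded states. At fixed width and accuracy, and at every sequence length, such a unit can do no more than an orthogonal linear recurrence of bounded width. For time-invariant units with weak inputs, the fixed frequencies of the FRU already suffice.

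These are results about representation, and they do not show that training finds the linear model. They also leave room for nonlinear units to be exponentially more compact in $n$. We have not optimized $c$ or $C(n,\kappa,R)$, and it is open whether width of order $\epsilon^{-n}$ is attainable. Another question is what replaces orthogonal recurrences when the states may grow with $T$.

## Appendix A: Estimates for the Basis

*Proof of Claim 5.3.* Write $\|f\|=\|f\|_\lambda$. By Claim 5.2, $(1-\theta^9)G^-(f)\lesssim\delta\eta^2\|f\|^2$. It therefore suffices to bound
$$G(f)-G^-(f)=\int f\cdot g(A)f\,d(\lambda-\lambda^-)-\langle Jf,(g(A^-)J-Jg(A))f\rangle_{\lambda^-}.$$
Let $g_0(s)=\min\{s^2,\eta^2\}$. This function is bounded by $\eta^2$ and is $2\eta$-Lipschitz. Since $g(s)=s\,g_0(s)\,s$,
$$g(A^-)J-Jg(A)=A^-g_0(A^-)\Delta+A^-\big(g_0(A^-)J-Jg_0(A)\big)A+\Delta\,g_0(A)A.$$
By (5), each of $g(A)f$, $A^-g_0(A^-)Jf$ and $Ag_0(A)f$ has supremum norm $\lesssim r^{-n}\eta^2\|f\|$. Claim 5.2 then bounds the integral against $\lambda-\lambda^-$, and the contributions of the first and third operators, by a constant times
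$$r^{-n}\eta^2\,\|f\|\int|f|\,d\omega\ \le\ r^{-n}\eta^2\Big(\delta\|f\|^2+\int f^2\,d\omega\Big).$$

For the middle operator, use orthonormal eigenbases of $A^-$ and $A$, with eigenvalues $s_i^-$ and $s_j$. Its entries are $s_i^-s_j\big(g_0(s_i^-)-g_0(s_j)\big)J_{ij}$, while those of $A^-\Delta A$ are $s_i^-s_j(s_i^--s_j)J_{ij}$. Its norm is therefore at most $2\eta\|A^-\Delta A\|_{\rm HS}$.

The integral kernel of $A^-\Delta A$ is $\langle a^-(p,\cdot),\Delta\,a(\cdot,q)\rangle_{\lambda^-}$, which is $O(r^{-2n}\delta)$ by (6). Both measures have bounded mass, so the middle operator contributes $O(\eta r^{-2n}\delta\|f\|^2)$. ∎

*Proof of Claim 5.5.* Put $\delta_t'=\delta_t+\|\mu_t\|-\theta^9\|\mu_{t-1}\|$, so that $\sum_t\delta_t'\lesssim1$. The proof of Lemma 5.4 shows that $\mu\ge\theta^9\mu^-$. Hence $\mu-\mu^-$ has total variation $\lesssim\delta'$.

Fix a step, and let $z=\rho\varphi$ with $\varphi\in\Phi$ and $\|\varphi\|_\lambda=1$. Then $\|z\|_\mu^2=\int\rho\varphi^2\,d\lambda\gtrsim1$. By (5), $\|\varphi\|_\infty$ and $\|z\|_\infty$ are at most $\mathsf P$. We must bound
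$$\|z\|^2-\|Sz\|^2=\int z^2\,d(\mu-\theta^9\mu^-)+\operatorname{dist}(Vz,Z_{t-1})^2.$$
The integral is at most $\mathsf P\delta'$. Let $\mathrm{pr}^-$ be the orthogonal projection of $L^2(\lambda^-)$ onto $\Phi^-$. Comparing $z$ with $\rho^-\mathrm{pr}^-J\varphi$ gives
$$\operatorname{dist}(Vz,Z_{t-1})^2\le2\|(\rho-\rho^-)\varphi\|_{\mu^-}^2+\mathsf P\,\|(I-\mathrm{pr}^-)J\varphi\|_{\lambda^-}^2.$$
The measure $(\rho-\rho^-)\mu^-=\rho(\mu^--\mu)+(\lambda-\lambda^-)$ has total variation at most $\mathsf P\delta'$. So the first term is at most $\mathsf P\delta'$.

For the second term, let $\varphi_j$ be an orthonormal eigenbasis of $\Phi$, with eigenvalues $s_j$. It suffices to bound $\sum_j\|(I-\mathrm{pr}^-)J\varphi_j\|^2$. We have $(A^--s_j)J\varphi_j=\Delta\varphi_j$, and (6) gives
$$\|\Delta\varphi_j\|_{\lambda^-}^2\lesssim\|\Delta\varphi_j\|_\infty\|\varphi_j\|_\infty\,\delta\le\mathsf P\delta.$$
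Since $|s_j|>\eta/2$, the component of $J\varphi_j$ on eigenvalues $|s^-|\le\eta/4$ has squared norm at most $16\eta^{-2}\|\Delta\varphi_j\|^2\le\mathsf P\delta$.

For a normalized eigenfunction $\varphi_i^-$ with $\eta/4<|s_i^-|\le\eta_*$, inequality (6) gives
$$|s_i^--s_j|\,|\langle\varphi_i^-,J\varphi_j\rangle|=|\langle\varphi_i^-,\Delta\varphi_j\rangle|\le\mathsf P\delta.$$
The inner product $\langle\varphi_i^-,J\varphi_j\rangle$ is also $O(1)$, so its square is at most $\mathsf P\delta/(|s_j|-|s_i^-|)$. We may therefore take
$$d_t=\mathsf P\,\delta_t'\Big(1+\sum_{i,j:\ \eta/4<|s_i^-|\le\eta_*<|s_j|}\frac1{|s_j|-|s_i^-|}\Big).$$
The eigenvalues here are those of $A_{t-1}$ and $A_t$, so $d_t$ does not depend on $x$.

Choose $\eta_*$ uniformly in $[\eta/2,\eta]$. At most $\mathsf P$ pairs can occur in the sum, and each occurs with probability at most $2(|s_j|-|s_i^-|)/\eta$. Thus $\mathbb E\sum_td_t\le\mathsf P\sum_t\delta_t'\le\mathsf P$, and some threshold attains this bound. In the invariant case all the $d_t$ are equal. ∎

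## Appendix B: Lower Bounds

*Proof of Proposition 3.4(a).* Constant inputs reach every point of $[-1,1]^n$ at time $T$. The grid $4\epsilon\mathbb Z^n$ has at least $(4\epsilon)^{-n}$ points in this cube. Every assignment of the values $\pm2\epsilon$ to these points extends to a readout. Hence linear functionals realize every strict sign pattern on the corresponding vectors $z^{(T)}$. These vectors are therefore linearly independent. ∎

*Proof of Proposition 3.4(b).* The updates are $1$-Lipschitz homeomorphisms, and the state stays in $[-1,2]$. Suppose that linear models as described exist for arbitrarily large $T$. By Tychonoff's theorem, a single model $(M_x,y,z)$ satisfies the bounds for words of every length.

Call a nonempty word *$\delta$-balanced* if its sum is zero and its partial sums $s_i$ lie in $[-\delta,\delta]$. We have $\min\{s,1\}\le\mathrm{cl}(s)\le\max\{s,0\}$. Following the quantity $h^{(i)}-s_i$ along a $\delta$-balanced word $w$ gives
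$$\min\{p,1-\delta\}\le F_w(p)\le\max\{p,\delta\}.\tag{14}$$

Let $\mathcal S_\delta$ be the closure of the set of matrix products of $\delta$-balanced words. It is a compact semigroup. Its minimum rank is monotone in $\delta$, so it has a constant value $k$ on $(0,2\delta]$ for some $\delta\le\frac18$. The closure of the powers of an element of minimum rank contains an idempotent $e\in\mathcal S_\delta$, also of rank $k$.

Put $a=eM_\delta e$ and $b=eM_{-\delta}e$, and take determinants on the range of $e$. The product $ba$ belongs to $\mathcal S_{2\delta}$. If $|\det ba|<1$, a limit point of its powers would have rank less than $k$. Hence $|\det ba|\ge1$.

Both $a$ and $b$ have bounded powers, so $|\det a|=1$. Thus $a$ is diagonalizable over $\mathbb C$ on the range of $e$, with eigenvalues of modulus one. Consequently $a^j\to e$ along some sequence $j\to\infty$. This is also true when $k=0$.

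By (14), $\langle y,ez\rangle\le\delta+\frac14\le\frac38$. On the other hand, $a^j$ is a limit of products for words in which balanced words alternate with $j$ inputs equal to $\delta$. For $j\ge1/\delta$, (14) shows that such words end at a state of at least $1-\delta$. Hence $\langle y,a^jz\rangle\ge\frac58$, which contradicts $a^j\to e$. ∎
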